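\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\mesh}{mesh}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Simplex Tilings with Subquadratic Directional Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a function is sampled at the vertices of a triangulation of $\R^n$, each simplex that a path enters costs one function evaluation and supplies a new simplex gradient. Consider a segment, with random position and direction, that is as long as the longest edge of the triangulation. On the Freudenthal--Kuhn triangulation, and on every linear image of it, the mean number of facets crossed is of order at least $n^2$. A triangulation by regular simplexes would give order $n^{3/2}$, but none exists for $n\geq3$. We prove that, for all sufficiently large $n$, there is a periodic face-to-face triangulation for which this number is at most $n^{2-1/1000}$. The construction is probabilistic and the result is asymptotic; an efficient pivoting rule is not provided.
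\end{abstract}

\section{Introduction}

Many numerical methods sample a function at the $n+1$ vertices of a simplex, form the affine interpolant, and then move to an adjacent simplex. The gradient of the interpolant is the simplex gradient. Adjacent simplexes share $n$ vertices, so each move needs one new function value. If the simplexes belong to a triangulation of $\R^n$, then the interpolants fit together into a continuous model whose accuracy is controlled by the longest edge, or \emph{mesh}. The cost of following a path is the number of facets that it crosses.

Coope and Tappenden \cite{CT} motivate their study of regular simplex gradients partly by the economy of a `tiling' of space by regular simplexes. A literal face-to-face tiling is impossible for $n\geq3$, because the dihedral angle $\arccos(1/n)$ does not divide $2\pi$. This raises the question of how much of the economy of the regular simplex a true tiling can retain.

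The usual measure is Todd's \emph{average directional density} $\dens(\T)$, the mean number of facets crossed per unit length \cite{Todd}. Eaves and Yorke \cite{EY} showed that it is proportional to the facet area per unit volume. The product $\mesh(\T)\dens(\T)$ does not depend on scale. It would be of order $n^{3/2}$ for regular simplexes, and it is of order $n^2$ for the Freudenthal--Kuhn triangulation \cite{Fr}. Van der Laan and Talman \cite{LT} improved the constant by a linear change of coordinates, and other triangulations were proposed by Dang \cite{Dang} and by Todd and Tun\c{c}el \cite{TT}. To our knowledge, no construction of order smaller than $n^2$ has been given. The same missing factor $\sqrt n$ appears in the work of Choudhary, Kachanovich and Wintraecken \cite{CKW}. They showed that Coxeter triangulations have $O(1/\sqrt n)$ times the quality of the regular simplex, and conjectured that this is optimal among all triangulations.

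Here we show that the order $n^2$ is not optimal. The starting point is that a random $b\times b$ matrix is poorly conditioned, whereas deleting $k$ of its columns shrinks the pseudoinverse by a factor of about $\sqrt k$. We therefore represent a point of a $b$-dimensional polytope using about $b-k$ random edges, and let a separate `slack' simplex carry the other $k$ directions. The weights on the random edges vary slowly, and feeding them into further representations of the same kind slows them further. This leaves room to average many vertices, which reduces the mesh. The slack simplexes are thin, but we prove that their cost is only a power of $k$, while their share of the squared mesh is of order $k/b$. Taking $b$ to be a large power of $k$ gives a net gain.

Several ingredients come from earlier work. Triangulating the product of a cube and a simplex by means of mixed subdivisions and staircases is the approach of Orden and Santos \cite{OS}; see also \cite{DRS}. Cells that are sums of a primal face and a dual face occur in Edelsbrunner's mixed complex \cite{Ed}. Lemma~\ref{L_deriv} adapts the Cauchy--Binet argument used in volume sampling \cite{AB}, and Lemma~\ref{L_cross} uses the exponential perturbation of Kelner and Spielman \cite{KS}.

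\subsection{Contributions}

The results are as follows.
\begin{enumerate}
\item \textbf{Triangulating a polytope with few crossings.} Every $\kappa$-dimensional polytope with $p$ vertices has a random triangulation in which a random line of a given direction crosses $O(\kappa^3\log p)$ facets on average. The bound does not depend on the shape of the polytope. (See Section~\ref{S_tech}.)
\item \textbf{Subquadratic directional density.} For all sufficiently large $n$ there is a periodic triangulation of $\R^n$ with $\mesh(\T)\dens(\T)\leq n^{2-1/1000}$. This is the main result. (See Section~\ref{S_main}.)
\item \textbf{Larger inscribed balls.} In this triangulation, all but a vanishing fraction of the volume lies in simplexes whose ratio of inradius to diameter is at least $n^{-1/2+1/2000}$ times that of a regular simplex. (See Section~\ref{S_ext}.)
\end{enumerate}

\subsection{Paper Outline}

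Section~\ref{S_prelim} defines the directional density and gives two general lemmas. Section~\ref{S_construct} constructs the triangulation and bounds its mesh. Section~\ref{S_bounds} bounds its directional density. Consequences are recorded in Section~\ref{S_ext}, and open questions in Section~\ref{S_conc}.

\section{Notation and Preliminaries}\label{S_prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\partial_u$ for the derivative along $u$, and $[m]=\{1,\dots,m\}$. For an unspecified absolute constant $C$, the symbol $\poly(n)$ stands for $n^C$, and $X\lesssim Y$ means that $X\leq(\log n)^CY$ for all large $n$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$. Exponential random variables have mean one.

The \emph{flux} of a vector $u$ through a piece of a hyperplane is the area of the piece times the absolute value of the normal component of $u$. The ratio of flux to volume is invariant under affine maps. For a $d$-simplex with barycentric coordinates $\beta_0,\dots,\beta_d$,
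\begin{equation}\label{E_flux}
\frac{\text{flux of $u$ through the facet $\beta_i=0$}}{\text{volume of the simplex}}=d\,|\partial_u\beta_i|.
\end{equation}

\subsection{Directional Density}

A \emph{triangulation} is a locally finite face-to-face tiling by simplexes. It is \emph{periodic} if it is invariant under a lattice of full rank, and averages over $x\in\R^n$ are then taken over a period.

\begin{definition}
Let $\T$ be a periodic triangulation of $\R^n$. Its longest edge length is $\mesh(\T)$. The mean number of facets crossed by a unit segment with uniformly random position and direction is $\dens(\T)$. Its \emph{mean reciprocal altitude} $G(\T)$ is the average over $x$ of $\frac1{n+1}\sum_{i=0}^n\|\nabla\beta_i\|$, where the $\beta_i$ are the barycentric coordinates of the simplex containing $x$.
\end{definition}

\begin{proposition}\label{P_basic}
Let $\T$ be a periodic triangulation of $\R^n$.
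\begin{itemize}
\item[(i)] $\dens(\T)=\frac12n(n+1)\gamma_nG(\T)$, where $\sqrt{2/(\pi n)}\leq\gamma_n\leq1/\sqrt n$.
\item[(ii)] $\mesh(\T)\,G(\T)\geq1$.
\item[(iii)] If the vertices lie in a lattice of covolume $V$ and every simplex has volume $V/n!$, then $\mesh(\T)\,G(\T)\geq\sqrt{n/(2\pi e)}$.
\end{itemize}
\end{proposition}
\begin{proof}
Each facet belongs to two simplexes, so (i) follows from \eqref{E_flux}, with $\gamma_n$ the mean of $|u_1|$ over unit vectors $u$. Part (ii) holds because an altitude $1/\|\nabla\beta_i\|$ is at most the mesh. In (iii), any $n$ of the vectors $\nabla\beta_i$ have determinant $\pm1/V$. Hadamard's inequality and the inequality of the means give $G(\T)\geq V^{-1/n}$. Balls of radius $\mesh(\T)$ about the lattice points cover space, so $(2\pi e/n)^{n/2}\mesh(\T)^n\geq V$.
\end{proof}

Thus $\mesh(\T)\dens(\T)$ is always of order at least $n^{3/2}$. By (iii), it is of order at least $n^2$ for every linear image of the Freudenthal--Kuhn triangulation.

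\subsection{Technical Preliminaries}\label{S_tech}

\begin{lemma}\label{L_criterion}
Let $\mathcal S$ be a finite family of finite subsets of a polytope $Q$, closed under taking subsets. Suppose that each point of $Q$ is, in exactly one way, a convex combination with support in $\mathcal S$. Then the convex hulls of the members of $\mathcal S$ are the faces of a triangulation of $Q$.
\end{lemma}
\begin{proof}
Uniqueness implies that each member is affinely independent, and that $\conv S\cap\conv S'=\conv(S\cap S')$ for any two members.
\end{proof}

Generic heights at the vertices of a polytope induce a triangulation, obtained by projecting the lower convex hull of the lifted vertices. Its restriction to a face depends only on the heights on that face \cite{DRS}. We call its simplexes of codimension one \emph{walls}.

\begin{lemma}\label{L_cross}
Let $C\subset\R^\kappa$ be a polytope of dimension $\kappa\geq1$ with $p$ vertices. Give its vertices the heights $-E_v$, where the $E_v$ are independent exponential variables. Among the lines of a fixed direction that meet $C$, choose one uniformly. The number $X$ of walls that it crosses satisfies
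\[
\E X\leq4+128\kappa^3(1+\log p).
\]
\end{lemma}
\begin{proof}
Let $f$ be the convex function whose graph is the lower hull. Its values lie in $[-H,0]$, where $H=\max E_v$ and $\E H\leq1+\log p$.

Put $\gamma=1/(4\kappa)$. Call a wall \emph{firm} if some affine function $h$ agrees with the heights at its $\kappa$ vertices and lies at least $\gamma$ below the height of every other vertex. Lowering the heights on a wall by $\gamma$ makes it firm, and multiplies their joint density by $e^{-1/4}>3/4$. Hence the expected number of crossings of walls that are not firm is at most $\frac14\E X$.

Call a crossing \emph{central} if its barycentric coordinates in the wall are all at least $1/(8\kappa^2)$. The point at which a given wall is crossed is uniform on that wall. So the expected number of crossings that are not central is at most $\frac18\E X$.

Let $x$ be a crossing of a firm wall, other than the first or last crossing. Move along the line in a direction in which $h$ does not decrease, to the next crossing $x'$. The wall at $x'$ has a vertex outside the wall at $x$. Therefore, if $x'$ is central,
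\[
f(x')\geq h(x')+\frac{\gamma}{8\kappa^2}\geq f(x)+\frac1{32\kappa^3}.
\]
The total variation of $f$ on the line is at most $2H$, so there are at most $64\kappa^3H$ such $x$. Any crossing plays the part of $x'$ at most twice. Altogether $\E X\leq2+\frac14\E X+\frac28\E X+64\kappa^3\E H$.
\end{proof}

\section{Constructing the tiling}\label{S_construct}

From now on $n$ is large. Put
\begin{equation}\label{E_par}
\begin{gathered}
k=\lfloor n^{1/990}\rfloor,\qquad \rho=k^{16},\qquad b=k^{17},\qquad m=k^{18},\qquad \delta=1/\rho=k/b,\\
L=18,\qquad N=bm^{L-1}=k^{323},\qquad \Lambda=(\log n)^3,\qquad t=e^{-(\log n)^2}.
\end{gathered}
\end{equation}
Note that $N\leq n^{1/3}$. Fix a partition of $[m]$ into \emph{groups} of size $\rho$. We first define a block, then connect blocks into a module, and finally assemble modules into a triangulation.

\subsection{Blocks}\label{S_block}

A \emph{block} has at most $m$ disjoint finite alphabets $A_g$. A \emph{word} consists of one letter from each alphabet, and is identified with its indicator vector. There are at most $2^N$ words. A \emph{face} $K$ is the convex hull of the words formed from nonempty subsets $A_g'\subseteq A_g$. It is a product of simplexes, its \emph{factors}, of dimensions $d_g=|A'_g|-1$. Only faces of dimension $d=\sum_gd_g\leq N$ are considered.

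For each $j\in[m]$ and each word $v$, let $\omega_{jv}=\log E_{jv}$, with the $E_{jv}$ independent and exponential. For a vector $\theta$ indexed by the letters of $K$, let $\pi_\theta(v)$ be the probability distribution on the words of $K$ that is proportional to $e^{\theta^Tv}$. It is a product distribution. A word of $K$ is \emph{$j$-competitive} at $\theta$ if $\omega_{jv}-\theta^Tv$ is within $1$ of its minimum over the words of $K$. A \emph{grid point} is a vector $\theta$ with entries in $n^{-2}\mathbf Z\cap[-4n,4n]$.

\begin{lemma}\label{L_heights}
With probability at least $1/2$, the following all hold.
\begin{itemize}
\item[(H1)] $|\omega_{jv}|\leq n$ for all $j$ and $v$.
\item[(H2)] For every face, grid point and $j$, at most $n$ words are $j$-competitive.
\item[(H3)] Suppose the alphabets are $b$ copies of $\{0,1\}$, and regard words as points of $\{0,1\}^b$. For every grid point $\theta$ of the full cube, every group $I$, and every choice of $j$-competitive words $v_j$,
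\[
\Big\|\frac1\rho\sum_{j\in I}v_j-\sum_v\pi_\theta(v)v\Big\|^2\leq\frac{8b\log n}{\rho}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Property (H1) fails with probability at most $2m2^Ne^{-n}$.

For (H2), the minimum $H$ of $E_{jv}/\pi_\theta(v)$ over $v$ is exponential. Given $H$ and the minimizing word, the other words are competitive independently, with probabilities at most $(e-1)H\pi_\theta(v)$. Their number $X$ thus satisfies $\E(5/4)^X\leq\E e^{(e-1)H/4}\leq2$, so $X\geq n$ has probability at most $2(4/5)^n$. There are only $e^{O(N^2)}$ choices of face, grid point and $j$.

For (H3), a word $v$ is $j$-competitive with probability at most $e\pi_\theta(v)$. For fixed $\theta$ and $I$, the failure probability is therefore at most $e^\rho$ times the failure probability for independent samples $v_j$ from $\pi_\theta$. For such samples the $b$ coordinates $\xi_i$ of the deviation are independent and sub-Gaussian with variance parameter $1/(4\rho)$, by Hoeffding's lemma. Hence $\E e^{\rho\xi_i^2}\leq\sqrt2$. The total failure probability is at most $m(9n^3)^{2b}e^\rho2^{b/2}n^{-8b}$, which tends to zero.
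\end{proof}

The heights of each block are drawn conditionally on (H1)--(H3). Let $\varphi$ be a convex function on $[0,1]$ with
\[
\varphi'(s)=\Lambda s-3n\max\{1-s/t,0\}.
\]
For a point $c$ of a face, put $\theta_a(c)=\varphi'(c_a)$ for every letter $a$. Let $S_j(c)$ be the set of words that minimize $\omega_{jv}-\theta(c)^Tv$. Every alphabet has a letter with $c_a\geq1/(N+1)>t$, and so with $\theta_a(c)>0$, whereas $\varphi'(0)=-3n$. By (H1),
\begin{equation}\label{E_unused}
\text{no word of $S_j(c)$ uses a letter $a$ with $c_a=0$.}
\end{equation}
Thus, for $c\in K$, only the words of $K$ need to be compared.

The \emph{edge vectors} of a tuple $\tau=(\tau_1,\dots,\tau_m)$ of nonempty sets of words are the differences between one chosen word of each $\tau_j$ and its other words. Almost surely the edge vectors of $(S_1(c),\dots,S_m(c))$ are linearly independent for every $c$, because a dependence would force one of finitely many linear equations on the heights.

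Partition the faces according to the sets $S_j(c)$ and the signs of $c_a$ and $c_a-t$. Since $\theta(c)$ is affine when these signs are fixed, the closures of the parts form a polyhedral complex $\CC$. Give the vertices of $\CC$ new independent heights as in Lemma~\ref{L_cross}. This triangulates all its polytopes consistently.

Let $\lambda_0,\dots,\lambda_m\geq0$ be \emph{weights}, and let $x\in(\lambda_0+\dots+\lambda_m)K$. A \emph{representation} of $x$ is an expression
\begin{equation}\label{E_rep}
x=\sum_{j=1}^m\sum_v\mu_{jv}v+\sum_p\nu_pp,\qquad \sum_v\mu_{jv}=\lambda_j,\qquad\sum_p\nu_p=\lambda_0,
\end{equation}
with nonnegative \emph{masses} $\mu_{jv}$ and $\nu_p$, where $p$ runs over the vertices of $\CC$. It is \emph{admissible} if, for some $C\in\CC$, the support of $\nu$ is empty or spans a simplex of the triangulation of $C$, and the support of each $\mu_j$ lies in $S_j(c)$ for all $c\in C$. Admissibility is preserved when supports shrink.

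\begin{lemma}\label{L_unique}
Every such $x$ has exactly one admissible representation.
\end{lemma}
\begin{proof}
Suppose first that all weights are positive. Minimize $\sum_{j,v}\mu_{jv}\omega_{jv}+\lambda_0\sum_a\varphi(c_a)$ over $c\in K$ and masses on the words of $K$, subject to $x=\sum_{j,v}\mu_{jv}v+\lambda_0c$ and $\sum_v\mu_{jv}=\lambda_j$. The optimality conditions give a multiplier $\theta$ such that $\mu_j$ is supported on minimizers of $\omega_{jv}-\theta^Tv$. After adding a constant on each alphabet, $\theta_a\leq\theta_a(c)$, with equality if $c_a>0$. The argument for \eqref{E_unused} applies to $\theta$ as well, so $\mu_j$ is supported in $S_j(c)$. Expanding $c$ in the triangulation of $\CC$ gives an admissible representation. Zero weights are handled by passing to a limit.

Now take two admissible representations $(\mu,\nu)$ and $(\mu',\nu')$. Let $c=\lambda_0^{-1}\sum_p\nu_pp$, or any point of the relevant $C$ if $\lambda_0=0$, and define $c'$ likewise. The quantities
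\[
\sum_v(\mu'_{jv}-\mu_{jv})(\omega_{jv}-\theta(c)^Tv),\qquad \sum_v(\mu_{jv}-\mu'_{jv})(\omega_{jv}-\theta(c')^Tv)\qquad(j\in[m])
\]
and $\lambda_0(\theta(c)-\theta(c'))^T(c-c')$ are nonnegative. By \eqref{E_rep} their sum is zero, so each vanishes. Strict monotonicity of $\varphi'$ gives $\lambda_0c=\lambda_0c'$, and hence $\nu=\nu'$. Also $\mu_j'$ is supported in $S_j(c)$, and independence of the edge vectors gives $\mu=\mu'$.
\end{proof}

We call $x$ the \emph{input} of the block, $\mu_1,\dots,\mu_m$ its \emph{ordinary outputs}, and $\nu$ its \emph{slack output}.

Fix positive weights with sum one. By Lemma~\ref{L_unique}, $K$ is tiled face-to-face by $d$-dimensional \emph{cells}
\begin{equation}\label{E_cell}
\lambda_1\conv\tau_1+\dots+\lambda_m\conv\tau_m+\lambda_0C,
\end{equation}
where $C\in\CC$ and $\tau_j=S_j(c)$ on the relative interior of $C$. Each cell is affinely equivalent to the product of its summands. Write $r_j=|\tau_j|-1$ and $\kappa=\dim C$, so that $\kappa+\sum_jr_j=d$.

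The equations saying that the words of each $\tau_j$ tie have right-hand sides with a joint density. So, almost surely, they are in general position with respect to the hyperplanes $c_a=0$ and $c_a=t$. In particular, the summand $C$ of a cell lies in none of these hyperplanes, and a facet on which $c_a=t$ separates a cell with $c_a\geq t$ from a cell with $c_a\leq t$.

\begin{lemma}\label{L_cells}
Fix the heights and let $x$ be uniform on $K$.
\begin{itemize}
\item[(i)] Given the cell, the $\mu_j$ are independent and uniform on their simplexes, and their derivatives with respect to $x$ are constant.
\item[(ii)] $(\kappa,r_1,\dots,r_m)$ is multinomial with $d$ trials and probabilities $\lambda_0,\dots,\lambda_m$.
\item[(iii)] If $C$ has dimension $\kappa\geq1$, then it has at most $n^{7\kappa^2}$ vertices.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the product structure. For (ii), let the weights vary without normalization. The volume of \eqref{E_cell} is a constant times $\lambda_0^\kappa\prod_j\lambda_j^{r_j}$, and these volumes sum to $(\lambda_0+\dots+\lambda_m)^d\vol K$. Now compare coefficients (cf.\ \cite[Section~2]{Gl}).

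For (iii), the set $\theta(C)$ has dimension $\kappa$ and diameter at most $8n^{3/2}$. It is therefore within distance $2n^{-2}$, in the maximum norm, of a set of at most $n^{4\kappa}$ grid points. Every word of $S_j(c)$ with $c\in C$ is $j$-competitive at one of them. Each facet of $C$ comes from such a word, or from an equation $c_a\in\{0,t\}$. By (H2) there are at most $n^{4\kappa+3}$ facets, and a vertex is determined by $\kappa$ of them.
\end{proof}

\subsection{Modules}

A \emph{module} acts on $x\in[0,1]^N$ and has $L$ levels. Level $\ell$ consists of blocks $(\bj,\bi)$, indexed by strings $\bj\in[m]^{\ell-1}$ and $\bi\in[m]^{L-\ell}$. Different blocks have independent heights.

The $N$ coordinates are shared among the blocks of level $1$, with $b$ for each. A coordinate $x_i$ has the alphabet $\{0,1\}$ and is entered as the masses $(1-x_i,x_i)$. At a later level, the block $(\bj j,\bi)$ has $m$ alphabets. Its $i$th alphabet is the set of words of the block $(\bj,i\bi)$, and its input on that alphabet is the output $\mu_j$ of $(\bj,i\bi)$. Since $\sum_jr_j\leq d$ in every block, all inputs lie in faces of dimension at most $N$.

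The \emph{ordinary leaves} are the strings in $[m]^L$. The \emph{slack leaves} are the strings $\bj0$, with $\bj\in[m]^\ell$ and $0\leq\ell<L$. Suppose the leaves are given nonnegative weights with sum one. The weight of any string is the total weight of the leaves that begin with it. The block $(\bj,\bi)$ uses the weight of $\bj j$ as $\lambda_j$, for $0\leq j\leq m$. The outputs that are not passed to another block belong to leaves: the slack output of $(\bj,\bi)$ belongs to $\bj0$ and, at level $L$, its output $\mu_j$ belongs to $\bj j$.

By concatenation, a word of a block of level $\ell$ is a $0/1$ vector on a set of $bm^{\ell-1}$ original coordinates. Extend this \emph{decoding} linearly to the vertices of $\CC$, and pad with zeros. The coordinate sets of the outputs belonging to one leaf partition the $N$ coordinates. Repeated use of \eqref{E_rep} shows that $x$ is the sum of all the decoded vertices at the leaves, each multiplied by its mass.

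\subsection{The triangulation and its mesh}

Let $T=(1+L\delta)m^L$, and divide the time interval $[0,1]$ into $T$ consecutive \emph{slots} of lengths $z_1,\dots,z_T\geq0$. We encode these lengths by the coordinates
\[
w_i=R(z_1+\dots+z_i),\quad 1\leq i<T,\qquad\text{where }R=\sqrt{TN}.
\]
We shall triangulate the polytope
\[
Q=[0,1]^{n-T+1}\times\{w:0\leq w_1\leq\dots\leq w_{T-1}\leq R\}.
\]
It is a fundamental domain for the group generated by reflections in its facets. Reflecting a triangulation of $Q$ therefore gives a periodic triangulation $\T$ of $\R^n$.

Divide the coordinates $x$ of the cube into as many modules as possible, leaving fewer than $N$ \emph{spare} coordinates. Within a module, slots are assigned to leaves as follows.
\begin{itemize}
\item For each group $I$ and each $\bj\in[m]^{L-1}$, the $\rho$ ordinary leaves $j\bj$, $j\in I$, share a set of $\rho$ slots. Each of these leaves has the \emph{coefficient} $\alpha=1/\rho$.
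\item A slack leaf $\bj0$ with $\bj\in[m]^\ell$ has $\delta m^{L-\ell}$ slots to itself, and has the coefficient $\alpha=1$.
\end{itemize}
This uses all $T$ slots. Every leaf has at least $k^2$ of them, and at most $L\delta T$ belong to slack leaves. Fix one such assignment, and shift it cyclically by $i$ places in the $i$th module. There are more than $T$ modules, so a given slot belongs to a slack leaf in at most a fraction $2L\delta$ of the modules. The weight of a leaf is $\alpha$ times the total length of its slots.

Given $(x,w)\in Q$, run all the modules. For each output belonging to a leaf, lay out its vertices along the slots of that leaf, in an order fixed in advance, giving a vertex of mass $\mu$ the time $\mu/\alpha$. Define a step function $V:[0,1]\to Q$ as follows. In a module, $V(s)$ is the sum of the decoded vertices that occupy time $s$, each multiplied by its coefficient. A spare coordinate of $V(s)$ is $1$ if $s<x_i$, and $0$ otherwise. The $w$ part of $V(s)$ is the point for which the slot containing $s$ has length one. Then
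\[
(x,w)=\int_0^1V(s)\,ds .
\]
A \emph{clock} is a time at which an output passes from one vertex to the next, or at which a spare coordinate changes.

\begin{proposition}\label{P_mesh}
The sets of values of the functions $V$ are the vertex sets of the faces of a triangulation of $Q$. Almost everywhere, the barycentric coordinates are the lengths of the intervals into which the clocks and slot ends divide $[0,1]$. Moreover $\mesh(\T)\lesssim\sqrt n/k^8$.
\end{proposition}
\begin{proof}
The \emph{state} at time $s$ consists of the current slot, the vertices occupying that time, and the values of the spare coordinates. A state never recurs after it has been left. Take the sequence of states of some point, and give them arbitrary new nonnegative durations with sum one. This defines new slot lengths, and new masses at the leaves whose supports lie in the old supports. Working from level $L$ back to level $1$, equation \eqref{E_rep} then defines an input for every block, together with an admissible representation of it. By Lemma~\ref{L_unique}, applied from level $1$ onwards, these are the representations that the modules compute for the new point. The order of the vertices is unchanged. So the retimed sequence is the sequence of states of the new point.

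Giving all the time to one state shows that different states have different values of $V$. The retiming property then says that the family of value sets is closed under taking subsets, and that a convex combination supported on one of them is determined by the point it represents. Lemma~\ref{L_criterion} gives the first two assertions.

Now take two vertices $V(s)$ and $V(s')$ of one simplex, and a module in which both times belong to ordinary leaves. On the coordinates of a block of level $1$, each of the two vertices has the form $\rho^{-1}\sum_{j\in I}v_j$ with $v_j\in S_j(c)$, for the same $c$. These words are competitive at a grid point nearest to $\theta(c)$. By (H3) the block contributes at most $32b(\log n)/\rho$ to the squared distance. The other modules contribute at most $4L\delta n$, the spare coordinates at most $N$, and $w$ at most $R^2T=T^2N\leq4k^{971}$. The total is $\lesssim n/k^{16}$.
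\end{proof}

\section{Bounding the directional density}\label{S_bounds}

We must now bound the gradients of the clocks. Sections~\ref{S_formula}--\ref{S_slack} concern a single block, with a fixed face $K$ of dimension $d\geq1$ and positive weights of sum one. Let $U$ be the $d$-dimensional space parallel to $K$, and fix $u\in U$. Expectations are over the heights and a uniform input $x\in K$. Scaling the input and the weights together does not change the derivatives of the masses, so the normalization loses nothing.

\begin{definition}
The block is \emph{typical} if at least $b/20$ factors of $K$ are segments, $d\leq20b$, every $d_g\leq\log n$, and the numbers $\lambda_0/\delta$ and $m\lambda_j$ ($j\in[m]$) lie in $[1/20,20]$. A point $c$, or a cell, is \emph{mild} if $c_a\geq t$ there for all letters $a$ of $K$.
\end{definition}

The estimates for typical blocks remain valid if $20$ is replaced by any other constant.

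\subsection{An integral formula}\label{S_formula}

Only the projection of $\theta(c)$ onto $U$ matters, and we now denote this projection by $\theta$. The map $c\mapsto\theta$ is a piecewise affine bijection from $K$ onto a set $\Theta\subset U$. Let $M$ be the derivative of $\theta\mapsto\lambda_0c$. Let $\pi=(\pi_a)$ and $\Sigma$ be the mean and covariance of $\pi_\theta$. As operators on $U$, both $M$ and $\Sigma$ are positive definite, and
\begin{equation}\label{E_inv}
u^TM^{-1}u=\frac1{\lambda_0}\sum_a\varphi''(c_a)u_a^2,\qquad u^T\Sigma^{-1}u=\sum_a\frac{u_a^2}{\pi_a}.
\end{equation}
The map $\Phi(\theta)=\lambda_0c+(1-\lambda_0)\pi$ is strictly monotone, takes values in $K$, and has derivative $J=M+(1-\lambda_0)\Sigma$. Put
\[
q(u)=u^TJ^{-1}u,\qquad \Av F=\frac1{\vol K}\int_\Theta F\det J\,d\theta .
\]
Under $\Av$, the point $\Phi(\theta)$ has density at most that of the uniform distribution on $K$. In particular, a coordinate $\Phi_a$ in a factor of dimension $d_g\geq1$ has density at most $d_g$.

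For a tuple $\tau$, let $B$ be the matrix of its edge vectors, and define
\[
P_\theta(\tau)=\frac{\det M\,\det(B^TM^{-1}B)}{\det J}\prod_{j=1}^m\Big(\lambda_j^{r_j}\prod_{v\in\tau_j}\pi_\theta(v)\Big).
\]

\begin{lemma}\label{L_formula}
We have $\sum_\tau P_\theta(\tau)=1$. For every nonnegative function $F$ of the data $(\theta,\tau)$ of the input,
\begin{equation}\label{E_formula}
\E F\leq2\Av\sum_\tau P_\theta(\tau)F(\theta,\tau).
\end{equation}
\end{lemma}
\begin{proof}
On $U\oplus\R^m$ consider the matrix
\[
\begin{bmatrix}M&0\\0&0\end{bmatrix}+\sum_{j,v}\lambda_j\pi_\theta(v)\begin{bmatrix}v-\pi\\e_j\end{bmatrix}\begin{bmatrix}v-\pi\\e_j\end{bmatrix}^T,
\]
where $e_j$ is the $j$th coordinate vector. It is block diagonal, with determinant $\lambda_1\cdots\lambda_m\det J$. Expand this determinant by the Cauchy--Binet formula, using the displayed vectors and the columns of $M^{1/2}$. A nonzero term uses at least one word for each $j$. The terms that use the tuple $\tau$ sum to $\det M\det(B^TM^{-1}B)\prod_j\prod_{v\in\tau_j}\lambda_j\pi_\theta(v)$. This proves the first assertion, and does so for any positive definite $M$.

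Removing the conditioning on (H1)--(H3) costs a factor of at most $2$. Fix $\tau$, with chosen words $v_j\in\tau_j$. On the cells with this tuple,
\[
\omega_{jv}=s_j+\theta^Tv\quad(v\in\tau_j),\qquad x=\lambda_0c+\sum_j\lambda_jv_j+B\bar\mu,
\]
where $s\in\R^m$ and $\bar\mu$ lists the masses of the other words of $\tau$. Change variables from these heights and $x$ to $(s,\theta,\bar\mu)$. The Jacobian is
\[
\left|\det\begin{bmatrix}B^T&0\\M&B\end{bmatrix}\right|=\det M\,\det(B^TM^{-1}B).
\]
Integration over $\bar\mu$ gives $\prod_j\lambda_j^{r_j}/r_j!$. The density of the heights on $\tau_j$, multiplied by the probability that no other word of $K$ does better, is
\[
\prod_{v\in\tau_j}e^{s_j+\theta^Tv}\cdot\exp\Big(-\sum_ve^{s_j+\theta^Tv}\Big).
\]
Its integral over $s_j$ is $r_j!\prod_{v\in\tau_j}\pi_\theta(v)$. Multiplying these factors gives \eqref{E_formula}.
\end{proof}

\subsection{The ordinary outputs}

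The next lemma is the source of the gain. Write $\tau-(j,v)$ for the tuple obtained by deleting $v$ from $\tau_j$. A mass $\mu_{jv}$ can vary only if $r_j\geq1$.

\begin{lemma}\label{L_deriv}
Fix $\theta$. Let $h(\tau',j,v)\geq0$ satisfy $\sum_{j,v}\lambda_j\pi_\theta(v)h(\tau',j,v)\leq h_*$ for every tuple $\tau'$. Define a quadratic form on $U$ by
\[
D_\theta(u)=\sum_\tau P_\theta(\tau)\sum_{j:\,r_j\geq1}\ \sum_{v\in\tau_j}h(\tau-(j,v),j,v)\,(\partial_u\mu_{jv})^2.
\]
Then $D_\theta(u)\leq h_*q(u)$. If $c$ is mild, the trace of $D_\theta$ is at most $h_*\Lambda/\lambda_0$.
\end{lemma}
\begin{proof}
Use the inner product $\langle y,y'\rangle_*=y^TM^{-1}y'$. Let $\Pi_\tau$ be the orthogonal projection onto the orthogonal complement of the edge vectors of $\tau$. On a cell,
\[
u=M\partial_u\theta+B\partial_u\bar\mu,\qquad B^T\partial_u\theta=0,
\]
so $M\partial_u\theta$ is orthogonal to the edge vectors. Let $\tau'=\tau-(j,v)$ and $\xi=\Pi_{\tau'}(v-v')$, for any $v'\in\tau'_j$. Then
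\[
\partial_u\mu_{jv}=\frac{\langle u,\xi\rangle_*}{\|\xi\|_*^2},\qquad P_\theta(\tau)=P_\theta(\tau')\lambda_j\pi_\theta(v)\|\xi\|_*^2 .
\]
Consequently
\begin{equation}\label{E_D}
D_\theta(u)=\sum_{\tau'}P_\theta(\tau')\sum_{j,v:\ \xi\neq0}\lambda_j\pi_\theta(v)h(\tau',j,v)\frac{\langle u,\xi\rangle_*^2}{\|\xi\|_*^2}.
\end{equation}
The last fraction is at most $\|\Pi_{\tau'}u\|_*^2$. Replace $M$ by $M+\varepsilon uu^T$ in the identity $\sum_\tau P_\theta(\tau)=1$ and differentiate at $\varepsilon=0$. This gives $\sum_\tau P_\theta(\tau)\|\Pi_\tau u\|_*^2=q(u)$, and the first bound follows. If $c$ is mild, then $M=(\lambda_0/\Lambda)I$, and the fraction in \eqref{E_D} is a quadratic form of trace $\Lambda/\lambda_0$.
\end{proof}

\begin{lemma}\label{L_q}
In every block, $\Av q(u)^{3/4}\leq\poly(n)\|u\|^{3/2}$. In a typical block, $\Av(\one_{\rm mild}\,q(u))\lesssim\|u\|^2$, and the probability that the cell is not mild is negligible.
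\end{lemma}
\begin{proof}
Put $\sigma_a=\max\{\lambda_0/\varphi''(c_a),(1-\lambda_0)\pi_a\}$. In each factor let $a^*$ be a letter with the largest $c_a$. It maximizes both entries of this maximum. The part of $u$ in that factor is $\sum_{a\neq a^*}u_a(e_a-e_{a^*})$. Split $u=u'+u''$ by placing each term in $u'$ or $u''$ according as the first or second entry attains $\sigma_a$. We have
\[
q(u)\leq u'^TM^{-1}u'+(1-\lambda_0)^{-1}u''^T\Sigma^{-1}u''\leq\big(1+\max_gd_g\big)\sum_a\frac{u_a^2}{\sigma_a},
\]
by \eqref{E_inv} and the Cauchy--Schwarz inequality.

Always $c_a\varphi''(c_a)\leq4n$, so $\sigma_a\geq\Phi_a/(5n)$. As $s^{-3/4}$ is integrable on $[0,1]$, the first assertion follows from the bound on the density of $\Phi_a$. If $c$ is mild, then $\sigma_a\geq\max\{\lambda_0,\Phi_a/2\}/\Lambda$. Integrating the reciprocal costs a factor $O(\Lambda d_g\log(2/\lambda_0))$, which proves the second assertion. Finally,
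\begin{equation}\label{E_rare}
c_a\leq2t\quad\Longrightarrow\quad\pi_a\leq e^{-\Lambda(c_{a^*}-2t)}\leq e^{-\Lambda/(2d_g+2)}.
\end{equation}
In a typical block this is negligible. So if $c$ is not mild, some $\Phi_a$ is negligible, and \eqref{E_formula} gives the last assertion.
\end{proof}

Let $u_g$ be the part of $u$ in the factor $g$. Define the input and output \emph{energies}
\[
\mathcal E_{\rm in}=\|u\|^2+k\sum_{g:\,d_g\geq2}\|u_g\|^2,\qquad
\mathcal E_{\rm out}=\sum_j\|\partial_u\mu_j\|^2+k\sum_{j:\,r_j\geq2}\|\partial_u\mu_j\|^2 .
\]

\begin{proposition}\label{P_ord}
In every block, $\E\,\mathcal E_{\rm out}^{3/4}\leq\poly(n)\|u\|^{3/2}$. In a typical block,
\[
\E(\one_{\rm mild}\,\mathcal E_{\rm out})\lesssim\mathcal E_{\rm in}/k .
\]
\end{proposition}
\begin{proof}
In Lemma~\ref{L_deriv} take $h(\tau',j,v)=1+k\one\{|\tau_j'|\geq2\}$. Then $D_\theta(u)=\sum_\tau P_\theta(\tau)\mathcal E_{\rm out}$. Only tuples $\tau'$ with independent edge vectors contribute to \eqref{E_D}, and such a tuple has at most $d$ sets with two or more words. So we may take $h_*=1+kd\max_{j\geq1}\lambda_j$. The first assertion follows from Jensen's inequality and Lemmas~\ref{L_formula} and~\ref{L_q}.

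In a typical block $h_*=O(1)$, because $m=kb$. The quadratic form $D(u)=\Av(\one_{\rm mild}D_\theta(u))$ is invariant under permutations of the letters of any one factor. Averaging $u_g$ over these permutations gives zero, so $D(u)=\sum_gD(u_g)$. The form is also invariant under exchanging two factors that are segments. There are at least $b/20$ segments, and the trace of $D$ is $O(\Lambda/\delta)$. Hence $D(u_g)\lesssim\|u_g\|^2/(\delta b)=\|u_g\|^2/k$ for a segment. For any other factor, $D(u_g)\lesssim\|u_g\|^2$ by Lemmas~\ref{L_deriv} and~\ref{L_q}. Now apply \eqref{E_formula}.
\end{proof}

\subsection{The slack output}\label{S_slack}

The slack output has $\kappa$ clocks. The sum of the absolute values of their derivatives is at most
\[
Z=\kappa\sum_p|\partial_u\nu_p|.
\]

\begin{proposition}\label{P_slack}
In every block, $\E Z\leq\poly(n)\|u\|/\min_{j\geq0}\lambda_j$. In a typical block, $\E Z\lesssim k^7\sqrt b\,\|u\|$.
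\end{proposition}
\begin{proof}
A facet of the cell \eqref{E_cell} is \emph{ordinary} if it is given by $\mu_{jv}=0$, and \emph{slack} if it is obtained by replacing $C$ with a facet $C'$ of $C$. All fluxes of $u$ below are divided by $\vol K$. Let $\mathcal F$ be the flux through the slack facets, summed over all cells. We first show that
\begin{equation}\label{E_F}
\E\mathcal F\lesssim m\sqrt b\,\|u\|\quad\text{in a typical block},\qquad
\E\mathcal F\leq\frac{\poly(n)\|u\|}{\min_j\lambda_j}\quad\text{in every block}.
\end{equation}
There are three kinds of slack facet.

\emph{A new word enters some $S_j(c)$ on $C'$.} Adding that word to $\tau_j$, and replacing $C$ by $C'$, gives the adjacent cell. In that cell the facet is ordinary. By \eqref{E_flux}, the expected flux through all ordinary facets is
\[
\E\sum_j\frac{r_j}{\lambda_j}\sum_v|\partial_u\mu_{jv}|\leq\frac1{\min_{j\geq1}\lambda_j}\,\E\Big[\Big(\sum_jr_j^2(r_j+1)\Big)^{1/2}\mathcal E_{\rm out}^{1/2}\Big].
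\]
Proposition~\ref{P_ord} gives the general bound. In a typical block, $\E\sum_jr_j^2(r_j+1)=O(b)$ by Lemma~\ref{L_cells}(ii), and $\mathcal E_{\rm in}/k\leq2\|u\|^2$. So the mild cells contribute $\lesssim m\sqrt b\|u\|$, by the Cauchy--Schwarz inequality. The other cells contribute a negligible multiple of $\|u\|$, by H\"older's inequality.

\emph{$c_a=0$ on $C'$.} By \eqref{E_unused} the facet lies in the facet $x_a=0$ of $K$. The total flux for the letter $a$ is at most $d_g|u_a|$.

\emph{$c_a=t$ on $C'$.} By the coarea formula, the total flux for the letter $a$ is twice the limit, as $\varepsilon\downarrow0$, of the mean over $x$ of $\varepsilon^{-1}|\partial_uc_a|\one\{t<c_a<t+\varepsilon\}$. Now
\[
\lambda_0\partial_uc_a=u_a-\sum_j\ \sum_{v\text{ uses }a}\partial_u\mu_{jv},
\]
and at most $2d$ masses vary. Lemma~\ref{L_deriv}, with $h=\one\{v\text{ uses }a\}$ and $h_*=\pi_a$, gives
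\[
\sum_\tau P_\theta(\tau)|\partial_uc_a|\leq\lambda_0^{-1}\Big(|u_a|+\sqrt{2d\,\pi_a\,q(u)}\Big).
\]
To integrate over the slab $t<c_a<t+\varepsilon$, divide it according to the letter $a^*$ with the largest coordinate in this factor. Translate each part by $s(e_a-e_{a^*})$, where $0\leq s\leq1/(4\Lambda(d_g+1))$. Such a translation leaves $M$ unchanged. It changes $J$ only on this factor, and there by a ratio between $e^{-2\Lambda s}$ and $e^{2\Lambda s}$ as a quadratic form. So $\det J$ and $q(u)$ change by bounded ratios. The translates of one part by different multiples of $\varepsilon$ are disjoint. Therefore
\[
\Av\big(F\,\one\{t<c_a<t+\varepsilon\}\big)=O\big(\varepsilon\Lambda(d_g+1)^2\big)\Av F\qquad\text{for $F=1$ and $F=\sqrt{q(u)}$.}
\]
By Fatou's lemma, \eqref{E_formula}, \eqref{E_rare} and Lemma~\ref{L_q}, the expected flux for the letter $a$ is at most
\[
O\big(\Lambda(d_g+1)^2\big)\lambda_0^{-1}\Big(|u_a|+\poly(n)\,e^{-\Lambda/(4d_g+4)}\|u\|\Big).
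\]
Sum the last two contributions over $a$, using $\sum_a|u_a|\leq\sqrt{2d}\|u\|$ and $1/\delta\leq m$. This proves \eqref{E_F}.

Next fix a cell. On it, $c$ is uniform on $C$, the vector $\partial_uc$ is constant, and $\nu/\lambda_0$ is the vector of barycentric coordinates of $c$. By \eqref{E_flux}, the mean of $Z/\lambda_0$ is the flux of $\partial_uc$ through the facets of all the simplexes of $C$, divided by $\vol C$. By Lemmas~\ref{L_cross} and~\ref{L_cells}(iii), the expectation of this flux is $O(\kappa^5\log n)$ times the flux through the boundary of $C$. Hence
\begin{equation}\label{E_Z}
\E Z\lesssim\lambda_0\,\E\sum_{\kappa\geq1}\kappa^5\mathcal F_\kappa,
\end{equation}
where $\mathcal F_\kappa$ is the part of $\mathcal F$ that comes from cells with $\dim C=\kappa$.

Put $\kappa_0=1+d\lambda_0$, so that $\kappa^5=O(\kappa_0^5)(1+1/\kappa_0)^{\kappa-1}$. Multiplying $\lambda_0$ by $1+1/\kappa_0$ multiplies the flux through a slack facet by exactly $(1+1/\kappa_0)^{\kappa-1}$. The new weights sum to at most $1+1/d$, so normalizing them changes areas by a factor of at most $e$. The sum in \eqref{E_Z} is therefore $O(\kappa_0^5)$ times the value of $\mathcal F$ for the new normalized weights. These are within a factor $2$ of the old weights, so \eqref{E_F} applies. In a typical block $\kappa_0=O(k)$ and $\lambda_0m=O(k^2)$, which gives the exponent $7$.
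\end{proof}

\subsection{The main result}\label{S_main}

\begin{proposition}\label{P_module}
Let $(x,w)$ be uniform on $Q$. For any module, and any vector $u$ on its coordinates,
\[
\E\sum_y|\partial_uy|\lesssim k^7\sqrt N\,\|u\|,
\]
where $y$ runs over the clocks of the module.
\end{proposition}
\begin{proof}
The vector of slot lengths is uniform on a simplex, so the total length of any $p$ slots has the beta distribution with parameters $p$ and $T-p$. Call the slot lengths \emph{balanced} if the weight of every leaf is within a factor $2$ of its mean. Every leaf has at least $k^2$ slots, so balance fails with negligible probability. For the same reason, the smallest leaf weight $\lambda_{\min}$ satisfies $\E\lambda_{\min}^{-6}\leq\poly(n)$.

Condition on the slot lengths, and on the heights and cells of the levels before $\ell$. By Lemma~\ref{L_cells}(i) and induction, the blocks of level $\ell$ have independent inputs, each uniform on a multiple of a face, and the derivatives of these inputs along $u$ are fixed. So Propositions~\ref{P_ord} and~\ref{P_slack} apply conditionally.

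By Lemma~\ref{L_cells}(ii), the dimensions of the outputs are distributed as if each of the $N$ coordinates chose a leaf independently, according to the leaf weights. Suppose the slot lengths are balanced. Then the $m$ factors of a block of level $\ell\geq2$ have independent binomial dimensions, with means between $1/(3k)$ and $2/k$. Chernoff's bounds show that, except with negligible probability, at least $b/20$ of them equal $1$, their sum is at most $20b$, and none exceeds $\log n$. The conditions on the normalized weights follow from balance, and blocks of level $1$ are typical as well.

Let $\mathcal G_\ell$ be the event that the slot lengths are balanced, and that all blocks of levels up to $\ell$ are typical and have mild cells. By the above and Lemma~\ref{L_q}, $\mathcal G_L$ fails with negligible probability. Let $\mathcal E_\ell$ be the sum of the output energies at level $\ell$, and put $\mathcal E_0=2\|u\|^2$. The input energies at level $\ell$ sum to $\mathcal E_{\ell-1}$. As $L$ is a constant, Proposition~\ref{P_ord} and induction give
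\begin{equation}\label{E_energy}
\E(\one_{\mathcal G_\ell}\,\mathcal E_\ell)\lesssim k^{-\ell}\|u\|^2,\qquad \E\,\mathcal E_\ell^{3/4}\leq\poly(n)\|u\|^{3/2}.
\end{equation}
By H\"older's inequality with exponents $3/2$, $6$ and $6$, the integral of $\poly(n)\mathcal E_\ell^{1/2}/\lambda_{\min}$ over an event of negligible probability is a negligible multiple of $\|u\|$. This disposes of the exceptional events in the next two estimates.

An output $\mu$ of dimension $r$ at an ordinary leaf has $r$ clocks, each with $|\partial_uy|\leq\rho\sqrt{r+1}\,\|\partial_u\mu\|$. For balanced slot lengths, the sum of $r^2(r+1)$ over these outputs has mean $O(N)$. By the Cauchy--Schwarz inequality and \eqref{E_energy}, the ordinary leaves contribute
\[
\lesssim\rho\sqrt N\,k^{-L/2}\|u\|=k^7\sqrt N\,\|u\|.
\]

Level $\ell$ has $N/b$ blocks. If they are all typical, then by Proposition~\ref{P_slack} the conditional expected contribution of their slack outputs is $\lesssim k^7\sqrt b\,\sqrt{N/b}\;\mathcal E_{\ell-1}^{1/2}$. In every case it is at most $\poly(n)\mathcal E_{\ell-1}^{1/2}/\lambda_{\min}$. Apply \eqref{E_energy} and sum over the $L$ levels.
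\end{proof}

\begin{theorem}\label{T_main}
For all sufficiently large $n$ there is a periodic triangulation $\T$ of $\R^n$ with
\[
\mesh(\T)\,G(\T)\leq n^{1/2-1/1000}\qquad\text{and}\qquad\mesh(\T)\dens(\T)\leq n^{2-1/1000}.
\]
\end{theorem}
\begin{proof}
Average Proposition~\ref{P_module} over a standard Gaussian vector $u$. This gives $\E\sum_y\|\nabla_xy\|\lesssim k^7N$ for each module. The clock of a spare coordinate has $\|\nabla_xy\|=1$, and a slot end has $\nabla_xy=0$. Summing over all clocks and interior slot ends, of which there are almost everywhere $n$, we obtain $\E\sum_y\|\nabla_xy\|\lesssim k^7n$.

It remains to bound the derivatives in $w$. On a simplex, write $y=a^Tx+\sum_i\zeta_iz_i$. The vector $a=\nabla_xy$ has at most $N$ nonzero entries. The function $y$ is a sum of barycentric coordinates, so it equals $0$ or $1$ at each vertex. For every $i$ the simplex has a vertex with $z_i=1$, and the $x$ part of that vertex lies in the unit cube. Hence $|\zeta_i-\zeta_{i+1}|\leq1+\sqrt N\|a\|$. Since $\partial y/\partial w_i=(\zeta_i-\zeta_{i+1})/R$, the choice of $R$ gives $\|\nabla_wy\|\leq1+\|a\|$. Thus $\|\nabla y\|\leq1+2\|\nabla_xy\|$.

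The barycentric coordinates are differences of consecutive times, so $\sum_i\|\nabla\beta_i\|\leq2\sum_y\|\nabla y\|$. Therefore $\E\,G(\T)\lesssim k^7$, and some choice of the heights has $G(\T)\lesssim k^7$. Proposition~\ref{P_mesh} holds for almost every choice, so
\[
\mesh(\T)\,G(\T)\lesssim\sqrt n/k .
\]
As $k=\lfloor n^{1/990}\rfloor$, the first bound holds for large $n$. The second follows from Proposition~\ref{P_basic}(i).
\end{proof}

\section{Extensions}\label{S_ext}

We record two consequences of Theorem~\ref{T_main}. In both, $n$ is sufficiently large.

\subsection{Function evaluations along a segment}

\begin{corollary}
For every $h>0$ there is a periodic triangulation of $\R^n$ with the following properties. If $\nabla f$ is Lipschitz continuous with constant $L_f$, then the continuous piecewise affine interpolant of $f$ is everywhere within $L_fh^2/2$ of $f$. Along a segment of length $s$, with uniformly random position and direction, all the simplex gradients are determined by at most $n+1+n^{2-1/1000}s/h$ function values on average.
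\end{corollary}
\begin{proof}
Scale $\T$ to have mesh $h$. The interpolation bound follows by expanding $f$ about $x$ at each vertex and averaging with the barycentric coordinates of $x$. The first simplex needs $n+1$ values, and each crossing needs at most one more.
\end{proof}

\subsection{Inscribed balls}

\begin{corollary}\label{C_in}
In the triangulation of Theorem~\ref{T_main}, all but a fraction $n^{-1/2000}$ of the volume lies in simplexes whose ratio of inradius to diameter is at least $n^{-1/2+1/2000}$ times that of a regular simplex.
\end{corollary}
\begin{proof}
The reciprocal of the inradius is $\sum_i\|\nabla\beta_i\|$. By Markov's inequality, this is at most $(n+1)n^{1/2-1/2000}/\mesh(\T)$ outside the stated fraction of the volume. The ratio for a regular simplex is $1/\sqrt{2n(n+1)}\leq1/(n+1)$.
\end{proof}

\begin{remark}
Corollary~\ref{C_in} concerns most of the volume, and the construction may contain very thin simplexes. It does not decide the conjecture of \cite{CKW}, when quality is required of every simplex.
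\end{remark}

\section{Conclusion}\label{S_conc}

Regular simplexes cannot be fitted together face-to-face to fill $\R^n$ when $n\geq3$. The classical substitutes cross of order $\sqrt n$ times as many facets as regular simplexes of the same diameter would. We have shown that this loss can be reduced by a power of $n$. For large $n$, the infimum of $\mesh(\T)\dens(\T)$ over periodic triangulations lies between a constant multiple of $n^{3/2}$ and $n^{2-1/1000}$.

\subsection{Future Work}

The exponent $1/1000$ has not been optimized, and the dimensions in which the proof applies are far beyond practical use. The main open question is the true exponent, and in particular whether it is $3/2$. The construction also uses exponentially many random heights. It would be valuable to obtain the same gain with vertices that can be generated cheaply on demand, as the vertices of the aligned regular simplex are in \cite{CT}.

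\begin{thebibliography}{99}
\bibitem{AB} Avron, H., Boutsidis, C.: Faster subset selection for matrices and applications. SIAM J. Matrix Anal. Appl. \textbf{34}, 1464--1499 (2013)
\bibitem{CKW} Choudhary, A., Kachanovich, S., Wintraecken, M.: Coxeter triangulations have good quality. Math. Comput. Sci. \textbf{14}, 141--176 (2020)
\bibitem{CT} Coope, I., Tappenden, R.: Efficient calculation of regular simplex gradients. arXiv:1710.01427 (2017)
\bibitem{Dang} Dang, C.: The $D_1$-triangulation of $\R^n$ for simplicial algorithms for computing solutions of nonlinear equations. Math. Oper. Res. \textbf{16}, 148--161 (1991)
\bibitem{DRS} De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer (2010)
\bibitem{EY} Eaves, B.C., Yorke, J.A.: Equivalence of surface density and average directional density. Math. Oper. Res. \textbf{9}, 363--375 (1984)
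\bibitem{Ed} Edelsbrunner, H.: Deformable smooth surface design. Discrete Comput. Geom. \textbf{21}, 87--115 (1999)
\bibitem{Fr} Freudenthal, H.: Simplizialzerlegungen von beschr\"ankter Flachheit. Ann. of Math. \textbf{43}, 580--582 (1942)
\bibitem{Gl} Glazyrin, A.: Lower bounds for the simplexity of the $n$-cube. arXiv:0910.4200 (2009)
\bibitem{KS} Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proc. 38th ACM Symposium on Theory of Computing, pp. 51--60 (2006)
\bibitem{LT} van der Laan, G., Talman, A.J.J.: An improvement of fixed point algorithms by using a good triangulation. Math. Program. \textbf{18}, 274--285 (1980)
\bibitem{OS} Orden, D., Santos, F.: Asymptotically efficient triangulations of the $d$-cube. Discrete Comput. Geom. \textbf{30}, 509--528 (2003)
\bibitem{Todd} Todd, M.J.: On triangulations for computing fixed points. Math. Program. \textbf{10}, 322--346 (1976)
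\bibitem{TT} Todd, M.J., Tun\c{c}el, L.: A new triangulation for simplicial algorithms. SIAM J. Discrete Math. \textbf{6}, 167--180 (1993)
\end{thebibliography}

\end{document}
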